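# The Cost of an Unknown Tolerance in Convex Constrained Optimization under Error Bound Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** Level-set methods adapt to the unknown growth parameters of an error bound condition, but they use the tolerance $\epsilon$ to decide which iterate to report. We determine what is lost when $\epsilon$ is not supplied. Without functional constraints, nothing is lost. With them, the best complexity that one method can guarantee for all growth exponents is the square of the usual complexity in the non-smooth case and its cube in the smooth case, up to subpolynomial factors. Both statements follow from a necessary and sufficient condition on the rates of optimality and feasibility that one method can attain. The lower bounds hold for randomized methods started at a strictly feasible point. For non-smooth problems with quadratic growth of unknown modulus, the best rate after $N$ queries drops from $N^{-1}$ to $N^{-2/3}$, up to logarithms. The polynomial loss disappears when the optimal solution is unique.

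**Keywords** first-order method · level-set method · error bound condition · anytime method · lower complexity bound

**Mathematics Subject Classification (2010)** 90C25 · 90C60

## 1 Introduction.

We study the convex program
$$f^*:=\min_{x\in\mathcal X}\Big\{f(x):=f_0(x)\ \text{ s.t. }\ g(x):=\max_{i=1,\dots,m}f_i(x)\le0\Big\}\tag{1}$$
with solution set $\mathcal X^*$. Let $P(x;r):=\max\{f(x)-r,g(x)\}$, so that $x\in\mathcal X$ is $\epsilon$-optimal and $\epsilon$-feasible exactly when $P(x;f^*)\le\epsilon$. Following Lin, Ma, Nadarajah and Soheili [8], we assume the error bound condition
$$\operatorname{dist}(x,\mathcal X^*)^d\le G\,P(x;f^*),\qquad\forall x\in\mathcal X,\tag{2}$$
where $f^*$, $G$ and $d$ are unknown. When $\epsilon$ is given, the number of first-order queries needed is, up to logarithmic factors,
$$T(\epsilon):=\frac{G^{2/d}}{\epsilon^{2-2/d}}\ \ \text{(non-smooth case)},\qquad T(\epsilon):=\frac{G^{1/d}}{\epsilon^{1/2-1/d}}\ \ \text{(smooth case, }d\ge2).$$

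The method of [8] dispenses with $f^*$, $G$ and $d$, but not with $\epsilon$: its output is the $\epsilon$-feasible iterate of least objective value. Can this input be removed too? We call a method *anytime* if it is not given $\epsilon$ and reports one point $\bar x_N$ after each number $N$ of queries. An unconstrained method can report its best iterate. In (1), the iterates cannot be ranked by $P(\cdot\,;f^*)$, because $f^*$ is unknown. We show that this obstacle has a polynomial cost.

Our contributions are the following.

- We characterize the rates $f(\bar x_N)-f^*\le N^{-\alpha(d)+o(1)}$ and $g(\bar x_N)\le N^{-\beta(d)+o(1)}$ that one anytime method can attain for all $d$ (Theorem 1). In the sublinear regime, no method is optimal for two different exponents.
- The least $c$ such that an anytime method has complexity $T(\epsilon)^{c+o(1)}$ for all these exponents is $c=2$ in the non-smooth case and $c=3$ in the smooth case (Corollary 1). In the non-smooth case, it suffices to report the iterate minimizing $f+N^{1/4}\max\{g,0\}$.
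- Knowing $d$ does not remove the cost. For non-smooth problems with $d=2$, the best error is of order $\min\{1/\theta_0,N^{1/3}\}\,G/N$ up to logarithms, where $\theta_0$ is a known lower bound on the condition measure $\theta$ of [8] (Theorem 2).
- If $\mathcal X^*$ is a single point, an anytime method has complexity $O(T(\epsilon)\ln^4(2/\epsilon))$ and certifies its own error (Theorem 3).

The lower bounds are worst-case statements in high dimension, and the hard problems depend on $N$. The upper bounds count queries only. Our methods project onto intersections of $\mathcal X$ with half-spaces, which costs more than a step of [8].

## 2 Related Work.

### 2.1 Unconstrained Convex Optimization under Error Bound Condition.

The optimal rates for known growth parameters go back to Nemirovski and Nesterov [10]. Restart schemes attain them up to logarithmic factors when the parameters are unknown [12, 13]. Jiang, Tang and Zhang [5] recently obtained anytime, parameter-free bundle-level methods that match the best known rates for $d\ge2$ with no logarithmic overhead. Our results show that such a guarantee cannot extend to (1) under (2). Lower bounds on the price of adaptivity are known for stochastic oracles [2]. The oracle here is exact.

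### 2.2 Constrained Convex Optimization.

The method of [8] has complexity $O(T(\epsilon)\ln^3(1/\epsilon))$ in the non-smooth case, with constants depending on a lower bound for $\theta$. With polyhedral subproblems, constrained problems admit essentially the unconstrained query complexity [3, 15]. In particular, Deng, Lan and Lin [3] adapt to Hölderian growth when $f^*$ is known. The restart scheme of [1] allows constraints, but its growth condition is stated for a known penalized objective, by which iterates can be ranked.

The closest anytime result is that of Lin and Zhang [9]. It gives linear convergence for piecewise smooth problems with quadratic growth, at a rate depending on the Lagrange multipliers. We study the sublinear regime, where a polynomial loss of accuracy changes the complexity exponent. We know of no earlier result that separates anytime methods for (1) from methods given $\epsilon$.

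Several of our tools are borrowed. Algorithm 1 is a fixed-level version of the accelerated prox-level method [6], close to the method of [3]. The selection rule in Section 5 follows an idea of Lepski [7] from adaptive estimation. The lower bound uses the max-function of [11], smoothing in the spirit of [4], and random rotations as in [14]. Its new ingredient is a pair of indistinguishable problems that satisfy different error bounds and require incompatible answers.

## 3 Preliminaries.

### 3.1 Assumptions.

Set $(p,q)=(1,\frac12)$ in the non-smooth case and $(p,q)=(2,2)$ in the smooth case. Norms are Euclidean, and $t_+:=\max\{t,0\}$. The numerical constants in the next assumption only fix the scale.

**Assumption 1** Problem (1) is feasible. The set $\mathcal X\subset\mathbb R^n$ is closed and convex, contains $0$, and lies in the unit ball. Each $f_i$ is convex, with subgradients of norm at most $2$ on $\mathcal X$. If $p=2$, each $\nabla f_i$ is $2$-Lipschitz on $\mathcal X$.

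For $G\ge1$ and $d\ge p$, let $\mathcal C_p(G,d)$ be the class of problems, with any $n$ and $m$, that satisfy Assumption 1 and (2). In both cases $T(\epsilon)^q=(G\epsilon)^{p/d}/\epsilon$. For $d>p$, this complexity corresponds to the rate $N^{-a(d)}$, where
$$a(d):=\frac{q}{1-p/d}.$$

A method knows $\mathcal X$ and $p$. A query at $x\in\mathcal X$ returns the value and a subgradient of every $f_i$, and the reported point $\bar x_N$ may be any point of $\mathcal X$. A randomized method *guarantees* an inequality if the inequality holds with probability at least $2/3$ on each problem concerned. All the methods we construct are deterministic.

As in [8], define
$$H(r):=\min_{x\in\mathcal X}P(x;r),\qquad\theta:=\inf_{r<f^*}\frac{H(r)}{f^*-r}.$$
Since $H$ is convex, $-\theta$ is its left derivative at $f^*$. We allow $\theta=0$.

**Lemma 1** *If $x\in\mathcal X$, $t\ge0$ and $g(x)\le t$, then $f^*-f(x)\le2(Gt)^{1/d}$ and $\theta(f^*-f(x))\le t$.*

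*Proof* We may assume $f(x)<f^*$. Then $P(x;f^*)\le t$, and the first claim follows from (2) and Lipschitz continuity. For the second, $\theta(f^*-f(x))\le H(f(x))\le P(x;f(x))\le t$. □

### 3.2 A Level-Set Method.

We first show that generating good points does not require $\epsilon$. Let $P_y(x;r)$ be $P(x;r)$ with every $f_i$ replaced by its linearization at $y$.

**Algorithm 1** $\mathrm{Test}(z,r,\varepsilon,S,J)$

1. Set $Q\leftarrow\mathcal X$ and $v_0\leftarrow z$.
2. Repeat the following *block* $J$ times.
   - Set $x_0\leftarrow v_0$. For $s=1,\dots,S$, with $\tau=2/(s+1)$:
     - Query $y=(1-\tau)x_{s-1}+\tau v_{s-1}$.
     - Set $Q\leftarrow\{x\in Q:P_y(x;r)\le0\}$. If $Q=\emptyset$, return EMPTY.
     - Set $v_s\leftarrow\operatorname{Proj}_Q(z)$ and $x_s\leftarrow(1-\tau)x_{s-1}+\tau v_s$.
   - Query $x_S$. If $P(x_S;r)\le\varepsilon$, return $x_S$. Otherwise set $v_0\leftarrow v_S$.
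3. Return FAIL.

**Lemma 2** *In each completed block, $P(x_S;r)\le5\rho^p/S^q$, where $\rho^2:=\|v_S-z\|^2-\|v_0-z\|^2$.*

*Proof* Let $\nu_s=\|v_s-v_{s-1}\|$. The points $v_s$ are projections of $z$ onto nested convex sets, so $\sum_s\nu_s^2\le\rho^2$.

The difference $P(x;r)-P_y(x;r)$ is nonnegative. It is at most $4\|x-y\|$ if $p=1$ and at most $\|x-y\|^2$ if $p=2$. Since $P_y(\cdot\,;r)$ is convex, $P_y(v_s;r)\le0$ and $\|x_s-y\|=\tau\nu_s$, we get
$$s(s+1)P(x_s;r)\le(s-1)s\,P(x_{s-1};r)+\begin{cases}8s\nu_s,&p=1,\\4\nu_s^2,&p=2.\end{cases}$$
Sum over $s$. For $p=1$, apply the Cauchy–Schwarz inequality with $\sum_{s\le S}s^2\le S(S+1)^2/3$. □

The next algorithm combines this test with bisection and restarts. We take $J_k=1$, except in Section 7, where $J_k=k$.

**Algorithm 2** Let $\epsilon_k:=2^{1-k}$, and query $z_0:=0$. In *round* $j=1,2,\dots$, run the following *stages* $k=1,2,\dots$ for as long as $S:=\lfloor2^j/(k^3J_k)\rfloor\ge1$.

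1. Set $z_k\leftarrow z_{k-1}$ and $[r^-,r^+]\leftarrow[f(0)-4,f(0)+4]$.
2. Repeat $k+3$ times:
   - Call $\mathrm{Test}(z_{k-1},r,\epsilon_k/2,S,J_k)$ with $r=(r^-+r^+)/2$.
   - If it returns a point, store that point as $z_k$ and set $r^+\leftarrow r$. Otherwise set $r^-\leftarrow r$.

**Lemma 3** *If no call with $r\ge f^*$ in stage $k$ returns FAIL, then $P(z_k;f^*)\le\epsilon_k$.*

*Proof* A call with $r\ge f^*$ keeps $\mathcal X^*\subset Q$, so it cannot return EMPTY either. As $|f(0)-f^*|\le2$, we have $r^-<f^*$ throughout. At the end, $r^+<f^*+\epsilon_k/2<f(0)+4$. Hence $r^+$ has been updated, and $P(z_k;r^+)\le\epsilon_k/2$. The claim follows. □

**Proposition 1** *There is an absolute constant $C_0\ge4$ with the following property. On every problem in $\mathcal C_p(G,d)$ and for every $\epsilon\in(0,1]$, one of the first $C_0T(\epsilon)\ln^3(2/\epsilon)$ points queried by Algorithm 2 satisfies $P(x;f^*)\le\epsilon$.*

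*Proof* Stage $k$ of round $j$ makes at most $(k+3)J_k(S+1)\le8\cdot2^j/k^2$ queries. The first $j$ rounds therefore make $O(2^j)$ queries.

Let $K$ be the least index with $\epsilon_K\le\epsilon$. Take the first round in which $S\ge6400\,T(\epsilon_K)$ at stage $K$. For this round, $2^j=O(K^3J_KT(\epsilon))$, and every stage $k\le K$ has $S\ge6400\,T(\epsilon_k)$. Put $D_k:=(G\epsilon_{k-1})^{1/d}$. Since $(2D_k)^p\le8\epsilon_kT(\epsilon_k)^q$, Lemma 2 gives
$$P(x_S;r)\le\frac{\epsilon_k}2\Big(\frac{\rho}{2D_k}\Big)^p\tag{3}$$
in each completed block of stage $k$.

We have $P(z_0;f^*)\le2=\epsilon_0$. If $P(z_{k-1};f^*)\le\epsilon_{k-1}$, then $\operatorname{dist}(z_{k-1},\mathcal X^*)\le D_k$. A call with $r\ge f^*$ then has $\rho\le D_k$ in its first block, so it returns a point by (3). Lemma 3 and induction give $P(z_K;f^*)\le\epsilon$. □

## 4 Two Indistinguishable Problems.

By Proposition 1, any polynomial cost of not knowing $\epsilon$ must come from choosing the point to report. We now construct two problems on which that choice cannot be made correctly.

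Fix an integer $N\ge1$ and numbers $\Delta,e>0$ such that
$$\Delta\le\tfrac14,\qquad\kappa:=e/\Delta^p\le\tfrac12,\qquad R:=(N^qe)^{1/p}\le\tfrac1{16}.\tag{4}$$
Let $\mathcal X$ be the unit ball, and write $x=(u,w)\in\mathbb R\times\mathbb R^{n-1}$. Given orthonormal vectors $\xi_1,\dots,\xi_N\in\mathbb R^{n-1}$, put $w_i:=\langle\xi_i,w\rangle$ for $i\le N$ and $w_{N+1}:=0$. For $1\le i\le N+1$, define slopes as follows.

- If $p=1$, let $b_i:=b:=\kappa$.
- If $p=2$, let $b:=\sqrt{2N\kappa/(1-\kappa)}$ and $b_i:=b\,(2-\frac{i-1}N)$.

For a small $\delta>0$ and $1\le s\le N+1$, let
$$\ell_i(x):=b_iu-w_i-i\delta,\qquad F_s:=\max_{i\le s}\ell_i,\qquad\omega_s(x):=\Big(\sum_{i\le s}(-w_i-\delta)_+^2\Big)^{1/2},$$
$$E_s(x):=\min_{x'\in\mathbb R^n}\Big\{\frac{F_s(x')_+^2}{4N}+\frac12\|x-x'\|^2\Big\}.\tag{5}$$
Problem $\mathsf I_s$ consists of
$$f_0=-u,\qquad f_1=u-\Delta,\qquad f_2=\omega_s^p-\delta^p,\qquad f_3=\begin{cases}F_s,&p=1,\\E_s-\delta^2,&p=2.\end{cases}$$
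The origin is strictly feasible, and Assumption 1 holds. For $p=2$, this is because $\nabla f_2$ and $\nabla f_3$ vanish at $0$ and have Lipschitz constants $2$ and $1$.

Let $\mathsf A:=\mathsf I_{N+1}$ and $\mathsf B:=\mathsf I_N$. They differ only in the piece $\ell_{N+1}$, which does not depend on $w$. Keeping only this piece shows that in $\mathsf A$, with $u_0:=(N+1)\delta/b$,
$$f_3(u,w)\ge\psi(u):=\begin{cases}\kappa(u-u_0),&p=1,\\\frac\kappa2(u-u_0)_+^2-\delta^2,&p=2.\end{cases}\tag{6}$$
So a feasible point of $\mathsf A$ cannot have $u$ much above $0$. In $\mathsf B$, one can reach $u=\Delta$ by increasing all the $w_i$. The next lemma is proved in the Appendix.

**Lemma 4** *Let $d,d'>p$, and let $\delta$ be small enough in terms of $N,\Delta,e,d'$. Then $\mathsf A\in\mathcal C_p(G',d')$ and $\mathsf B\in\mathcal C_p(G,d)$, where*
$$G'=(20+8\Delta e^{-1/d'})^{d'},\qquad G=(16+44Re^{-1/d})^d.$$
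*Problem $\mathsf B$ has $f^*=-\Delta$ and $\theta\ge\frac12$. If $p=1$, problem $\mathsf A$ has $\theta\ge\kappa/(1+\kappa)$.*

We next show that a query reveals at most one new direction.

**Lemma 5** *Let $s\le N$. The functions defining $\mathsf I_s$, $\mathsf A$ and $\mathsf B$ agree on the open set $U_s:=\{x:|w_j|<\delta/2\text{ for }s\le j\le N\}$.*

*Proof* Only $f_3$ needs an argument. If $p=1$ and $j>s$, then $\ell_s-\ell_j=w_j-w_s+(j-s)\delta>0$ on $U_s$.

Let $p=2$. Let $x'=(u',w')$ attain $E_s(x)$, and put $\phi=F_s(x')_+$. The optimality condition in (5) gives
$$w'=w+\sum_{i\le s}y_i\xi_i,\qquad y_i\ge0,\qquad\sum_{i\le s} y_i=\frac{\phi}{2N}.$$
Suppose that $\ell_j(x')>\phi$ for some $j>s$. Since $w_j'=w_j>-\delta/2$, we have $b_ju'>\phi$, so $u'>\phi/(2b)$. It follows that
$$\ell_s(x')-\ell_j(x')=(b_s-b_j)u'-y_s+w_j-w_s+(j-s)\delta>\frac{bu'}N-\frac\phi{2N}>0.$$
This contradicts $\ell_s(x')\le\phi$. Hence $F_{N+1}(x')_+=\phi$, and $E_{N+1}(x)\le E_s(x)\le E_N(x)\le E_{N+1}(x)$. □

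**Proposition 2** *Assume (4), and let $\delta$ be small enough. For every randomized method, there are $n$ and $\xi_1,\dots,\xi_N$ for which the method does not guarantee both*
$$g(\bar x_N)\le e/10\ \text{ on }\mathsf A\qquad\text{and}\qquad f(\bar x_N)-f^*\le\Delta/2\ \text{ on }\mathsf B.$$
*This holds even if the method knows $N$, $\Delta$, $e$ and $\delta$.*

*Proof* Let the oracle return subgradients of least norm, and draw the orthonormal vectors uniformly at random. Consider an auxiliary run in which query $s$ is answered according to $\mathsf I_s$. On inconsistent histories, we let the method query $0$.

Query $s$ depends only on the method's random seed and on $\xi_1,\dots,\xi_{s-1}$. Given these, each $\xi_j$ with $j\ge s$ is uniform on the unit sphere of a subspace of dimension at least $n-N$. Thus the query satisfies $\mathbb E\,w_j^2\le1/(n-N)$. By Markov's inequality and a union bound, query $s$ lies in $U_s$ for every $s\le N$, except with probability at most $4N^2/(\delta^2(n-N))$. Choose $n$ so that this is at most $1/10$.

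By Lemma 5 and induction, the runs on $\mathsf A$ and $\mathsf B$ coincide with the auxiliary run outside this exceptional event. By averaging, we can fix the vectors so that the two runs report the same point $(\bar u,\bar w)$ with probability at least $9/10$.

If $\bar u<\Delta/2$, the inequality for $\mathsf B$ fails. If $\bar u\ge\Delta/2$, then $g\ge\psi(\Delta/2)$ on $\mathsf A$ by (6). As $\delta\to0$, this bound tends to $e/2$ for $p=1$ and to $e/8$ for $p=2$, so the inequality for $\mathsf A$ fails. The two success probabilities therefore sum to at most $11/10<4/3$. □

## 5 Unknown Exponent.

Let $\alpha,\beta$ be functions on $(p,\infty)$ with $0\le\alpha,\beta\le a$. We call the pair $(\alpha,\beta)$ *attainable* if one anytime method has the following property. For all $d>p$, $G\ge1$ and $\eta>0$, there is $N_0$ such that, for $N\ge N_0$, the method guarantees
$$f(\bar x_N)-f^*\le N^{-\alpha(d)+\eta}\qquad\text{and}\qquad g(\bar x_N)\le N^{-\beta(d)+\eta}$$
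on $\mathcal C_p(G,d)$. The threshold $N_0$ may depend arbitrarily on $G$, $d$ and $\eta$. The following characterization is our main result.

**Theorem 1** *The pair $(\alpha,\beta)$ is attainable if and only if, for all $d,d'>p$,*
$$\beta(d')>a(d)\quad\Longrightarrow\quad\alpha(d)\le\frac{a(d)}{d'}.\tag{7}$$

*Proof* **Step 1: Necessity.** Suppose that the pair is attainable and $\beta(d')>a(d)$. Take $e=N^{-a(d)}$ and $\Delta=e^{1/d'}$. Then $R=e^{1/d}$ and $\kappa=e^{1-p/d'}$, so (4) holds for large $N$. By Lemma 4,
$$\mathsf A\in\mathcal C_p(28^{d'},d'),\qquad\mathsf B\in\mathcal C_p(60^d,d).$$
These classes do not depend on $N$. For large $N$, the method therefore guarantees $g(\bar x_N)\le e/10$ on $\mathsf A$. Proposition 2 then forces $N^{-\alpha(d)+\eta}>\frac12N^{-a(d)/d'}$ for every $\eta>0$ and all large $N$. This proves (7).

**Step 2: A selection rule.** Assume (7), and run Algorithm 2 for $N$ queries. Let $V(t)$ be the least objective value among the queried points with $g\le t$, with $V(t)=+\infty$ if there are none. Put
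$$\lambda:=\exp(\sqrt{\ln N}),\qquad t_{d'}:=\lambda N^{-\beta(d')}.$$
Call an exponent $d'\ge p+1/N$ *plausible* if $V(t_{d'})<\infty$ and
$$V(t_{d'})\le V(t)+\lambda t^{1/d'}\qquad\text{for all }t\ge t_{d'}.\tag{8}$$
For $d'\ge p+1/N$ we have $t_{d'}\ge N^{-a(p+1/N)}>0$. So we can choose a plausible $d'$ for which $t_{d'}$ is at most twice its infimum over the plausible exponents. Report a point attaining $V(t_{d'})$. If no exponent is plausible, report $0$.

**Step 3: Sufficiency.** Consider a problem in $\mathcal C_p(G,d)$, and let $e:=\lambda N^{-a(d)}\le t_d$. Take $N$ large in terms of $G$ and $d$. Then $e\le1$ and $C_0T(e)\ln^3(2/e)\le N$, so Proposition 1 gives $V(e)\le f^*+e$. For $t\ge t_d$, Lemma 1 yields
$$V(t_d)-V(t)\le e+2(Gt)^{1/d}\le(1+2G^{1/d})t^{1/d}\le\lambda t^{1/d}.$$
Thus the true exponent $d$ is plausible, and $g(\bar x_N)\le2t_d=2\lambda N^{-\beta(d)}$.

Let $d'$ be the chosen exponent. If $\beta(d')\le a(d)$, then $t_{d'}\ge e$, so $f(\bar x_N)-f^*\le e\le\lambda N^{-\alpha(d)}$. Otherwise $t_{d'}<e$. Applying (8) at $t=e$ and then (7), we get
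$$f(\bar x_N)-f^*\le e+\lambda e^{1/d'}\le e+\lambda^2N^{-a(d)/d'}\le2\lambda^2N^{-\alpha(d)}.$$
Since $\lambda=N^{o(1)}$, the pair is attainable. □

In particular, a method with the optimal feasibility rate at one exponent $d'$ loses at least a factor $d'$ in its optimality exponent at every $d>d'$. The next result gives the smallest loss that can be guaranteed uniformly.

**Corollary 1** *Let $\bar d\in(p,\infty]$ and $c\ge1$. An anytime method with $P(\bar x_N;f^*)\le N^{-a(d)/c+o(1)}$ on $\mathcal C_p(G,d)$, for every $G\ge1$ and $d\in(p,\bar d)$, exists if and only if*
$$c\ge p+1-p/\bar d.$$
*For $\bar d=\infty$, the best complexity of the form $T(\epsilon)^{c+o(1)}$ has $c=2$ in the non-smooth case and $c=3$ in the smooth case.*

*Proof* Take $\alpha=\beta=a/c$ on $(p,\bar d)$ and $\alpha=\beta=0$ elsewhere. The zero exponents impose nothing, because $P(\cdot\,;f^*)\le4$ on $\mathcal X$.

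For $d,d'\in(p,\bar d)$, condition (7) says that $c(1-p/d')<1-p/d$ implies $d'\le c$. It fails exactly when some $d'>\max\{c,p\}$ satisfies $c(1-p/d')<1-p/\bar d$. The infimum of the left side over these $d'$ is $(c-p)_+$. So (7) holds exactly when $c-p\ge1-p/\bar d$. □

**Remark 1** The benchmark exponent $a(d)$ cannot be improved even when all parameters are known, in agreement with [10]. To see this, apply the construction of Step 1 with $N+1$ in place of $N$, and treat $\bar x_N$ as the last query. With probability at least $9/10$, the value $g(\bar x_N)$ is the same in $\mathsf A$ and $\mathsf B$. On that event, $P(\bar x_N;f^*)>(N+1)^{-a(d)}/10$ on $\mathsf B$.

## 6 Non-Smooth Case.

For non-smooth problems, a simpler rule gives bounds that are also uniform in $G$. Given $\Lambda\ge1$, the *penalty rule* reports a minimizer of $f+\Lambda g_+$ among the first $N$ points queried by Algorithm 2.

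**Lemma 6** *Suppose that one of these points has $P(x;f^*)\le e$, and let $t:=g(\bar x_N)_+$. Then $f(\bar x_N)-f^*\le2\Lambda e$. If $t>4e$, then $\Lambda t<4(Gt)^{1/d}$ and $\Lambda\theta<2$.*

*Proof* By the choice of $\bar x_N$, we have $f(\bar x_N)-f^*+\Lambda t\le2\Lambda e$. If $t>4e$, this gives $f^*-f(\bar x_N)>\Lambda t/2$. Now apply Lemma 1. □

**Proposition 3** *Let $p=1$ and $\Lambda=N^{1/4}$. For all $G\ge1$, $d\ge1$ and $\epsilon\in(0,1]$, the penalty rule gives $P(\bar x_N;f^*)\le\epsilon$ on $\mathcal C_1(G,d)$ whenever*
$$N\ge\big(16C_0\,T(\epsilon)\ln^3(8N/\epsilon)\big)^2.$$

*Proof* Let $e=\epsilon/(4\Lambda)$. Then $T(e)\le16\sqrt N\,T(\epsilon)$, so Proposition 1 supplies the point required in Lemma 6. The objective gap is at most $\epsilon/2$. Moreover, either $t\le4e\le\epsilon$, or $T(t)=(Gt)^{2/d}/t^2>\sqrt N/16\ge T(\epsilon)$. The latter also gives $t\le\epsilon$, since $T$ is non-increasing. □

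We now fix $d=2$, where a method given the tolerance reaches an error of about $G/N$ regardless of $\theta$. We use the convention $1/0=\infty$.

**Theorem 2** *Let $p=1$, $d=2$ and $\theta_0\in[0,\frac14]$.*

*(i) For every $G\ge1$ and every problem in $\mathcal C_1(G,2)$ with $\theta\ge\theta_0$, the penalty rule with $\Lambda=\min\{2/\theta_0,N^{1/3}\}$ gives*
$$P(\bar x_N;f^*)=O\Big(\min\Big\{\frac1{\theta_0},N^{1/3}\Big\}\frac{G\ln^3(2N)}N\Big).$$

*(ii) Let $\gamma\ge0$ and $N\ge4^{2\gamma+3}$. Suppose that a method guarantees $P(\bar x_N;f^*)\le\Pi\,\theta^{-\gamma}G/N$ for every $G\ge1$ and every problem in $\mathcal C_1(G,2)$ with $\theta>\theta_0$. Then, for a constant $c_\gamma>0$ depending only on $\gamma$,*
$$\Pi\ge c_\gamma\min\{1/\theta_0,\,N^{1/(2\gamma+3)}\}.$$

*Proof* (i) Let $e=C_0G\ln^3(2N)/N\ge1/N$. If $e>1$, the claim follows from $P(\cdot\,;f^*)\le4$. Otherwise Proposition 1 and Lemma 6 apply, and only the case $t>4e$ remains. In that case $\Lambda\theta<2$, so $\Lambda=N^{1/3}$ and $t<16G/\Lambda^2=16\Lambda G/N$.

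(ii) Let $\Lambda=\min\{1/\theta_0,N^{1/(2\gamma+3)}\}\ge4$, and take
$$e=\frac{\Lambda^{\gamma+1}}{16N},\qquad\Delta=\frac{\Lambda e}2.$$
Then $\kappa=2/\Lambda$ and $R=\Lambda^{\gamma+1}/(16\sqrt N)$, and (4) holds. Also, $\Delta/\sqrt e\le1/8$ and $R/\sqrt e=\Lambda^{(\gamma+1)/2}/4$.

By Lemma 4, problem $\mathsf A$ lies in $\mathcal C_1(441,2)$ and has $\theta>1/\Lambda\ge\theta_0$. Problem $\mathsf B$ lies in $\mathcal C_1(361\Lambda^{\gamma+1},2)$ and has $\theta\ge1/2$. Proposition 2 gives
$$\frac{441\,\Pi\Lambda^\gamma}N>\frac{\Lambda^{\gamma+1}}{160N}\qquad\text{or}\qquad\frac{361\cdot2^\gamma\,\Pi\Lambda^{\gamma+1}}N>\frac{\Lambda^{\gamma+2}}{64N}.$$
Either inequality implies $\Pi\ge c_\gamma\Lambda$. □

For $\gamma=0$, the two parts match up to logarithms. For $\theta_0=0$, part (ii) shows that a power of $N$ is lost even if the guarantee may depend polynomially on $1/\theta$.

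## 7 Unique Solution Case.

The solution set of $\mathsf A$ is large, and this is essential. Run Algorithm 2 with $J_k=k$, and call a completed stage *certified* if none of its calls returned FAIL. Report $z_k$ from a certified stage of largest index $k$ over all rounds so far, or $z_0$ if there is none.

**Theorem 3** *On every problem satisfying Assumption 1, the reported point satisfies $P(\bar x_N;f^*)\le\epsilon_k$. If the problem lies in $\mathcal C_p(G,d)$ and $\mathcal X^*=\{x^*\}$, then for every $\epsilon\in(0,1]$ this bound is at most $\epsilon$ after $O(T(\epsilon)\ln^4(2/\epsilon))$ queries.*

*Proof* The first claim follows from Lemma 3. For the second, take the index $K$ and the round from the proof of Proposition 1. This round ends within $O(K^4T(\epsilon))$ queries, and the calls with $r\ge f^*$ in its stage $K$ return points. It remains to exclude FAIL for a call with $r<f^*$ in that stage.

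Write $z=z_{K-1}$, $\varepsilon=\epsilon_K/2$ and $D=D_K$, so that $\|z-x^*\|\le D$ and $D^d=4G\varepsilon$. Suppose that the call returns FAIL. By (3), its first block ends with $\|v_S-z\|>2D$.

Consider a later block, starting with $h:=\|v_0-z\|>2D$. The point $x_S$ is a convex combination of $v_1,\dots,v_S$, so it lies in the set $Q$ held at the start of the block. Hence $\|x_S-z\|\ge h$ and $\|x_S-x^*\|\ge h/2$. By (2) and $d\ge p$,
$$P(x_S;r)\ge P(x_S;f^*)\ge4\varepsilon\Big(\frac h{2D}\Big)^d\ge\varepsilon\Big(\frac hD\Big)^p.$$
Comparing with (3) gives $\|v_S-z\|\ge\rho\ge2h$. After $K$ blocks, $\|v_S-z\|>2^KD\ge2^K\epsilon_K=2$. This exceeds the diameter of $\mathcal X$, a contradiction. □

## 8 Conclusion

Under the error bound condition (2), points of nearly optimal accuracy can be generated without knowing $f^*$, $G$, $d$, $\theta$ or $\epsilon$. Choosing one of them is harder. Without $\epsilon$, the best uniform guarantee squares the non-smooth complexity and cubes the smooth one, and condition (7) describes all the intermediate trade-offs. A known lower bound on $\theta$ limits the loss, and uniqueness of the solution reduces it to logarithmic factors. We leave open the exact logarithmic factors and the case of Hölder continuous gradients.

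## Appendix

*Proof of Lemma 4.* Throughout, $C$ denotes constants that depend only on $N,\Delta,e$. In particular, they do not depend on $\delta$ or $n$.

**Step 1: The solution sets.** For $\mathsf B$, let $u^*=\Delta$. For $\mathsf A$, let $u^*$ be the zero of $\psi$, so that $0<u^*\le C\delta\le\Delta$. In both problems, feasibility implies $u\le u^*$. Let
$$\mathcal Y:=\{x\in\mathbb R^n:u=u^*,\ g(x)\le0\}.$$

For $\mathsf B$, the set $\mathcal Y$ contains every $(u^*,w)$ with all $w_i\ge h_B:=2b\Delta$. We have $\sqrt Nh_B\le4R$, using $b^2\le4N\kappa$ when $p=2$.

For $\mathsf A$, equality holds in (6) under the following conditions.

- If $p=1$, it suffices that $\ell_i\le\ell_{N+1}$ at $(u,w)$ for all $i$.
- If $p=2$, it suffices that $\ell_i\le(\ell_{N+1})_+$ at $(\pi(u),w)$ for all $i$, where $\pi(u):=u-\kappa(u-u_0)_+$. Indeed, $(\pi(u),w)$ is the minimizer in (5) when only $\ell_{N+1}$ is kept.

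Hence, for $\mathsf A$, the set $\mathcal Y$ contains every $(u^*,w)$ with all $w_i\ge h_A:=bu^*+N\delta$, and $h_A\le C\delta$.

In both problems, $\mathcal Y$ therefore contains a point $z$ with $\|z\|\le1/2$. So $f^*=-u^*$ and $\mathcal X^*=\mathcal Y\cap\mathcal X$. If $x\in\mathcal X$, $y\in\mathcal Y$ and $\rho=\|x-y\|$, then $(y+2\rho z)/(1+2\rho)$ lies in $\mathcal X^*$ and is within $4\rho$ of $x$. Thus
$$\operatorname{dist}(x,\mathcal X^*)\le4\operatorname{dist}(x,\mathcal Y).\tag{9}$$

The claims about $\theta$ follow from the lower bounds on $P(x;r)$ given by
$$\max\{-u-r,\,u-\Delta\}\ge\tfrac12(-\Delta-r),\qquad\max\{-u-r,\,\kappa(u-u^*)\}\ge\tfrac\kappa{1+\kappa}(-u^*-r).$$

**Step 2: Two ways to move a point.** Fix $x=(u,w)\in\mathcal X$ and let $t=P(x;f^*)$. Then $0\le t\le2$, so $t+t^{1/p}\le4\min\{t^{1/d},t^{1/d'}\}$. Also,
$$u^*-t\le u\le\Delta+t,\qquad\omega_N(x)\le\delta+t^{1/p}.$$

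*Raising* $w$ to $h\ge0$ replaces each $w_i$, $i\le N$, by $\max\{w_i,h\}$. It moves $x$ by at most $t^{1/p}+\sqrt N(h+2\delta)$.

*Shifting* $w$ by $\sigma\ge0$ adds $\sigma$ to each $w_i$, $i\le N$. It moves $x$ by $\sqrt N\sigma$. Any shift by at least $\omega_N(x)$ makes $\omega_N$ vanish, so by convexity a shift by $\sigma$ leaves it at most $(\omega_N(x)-\sigma)_+$. Hence every shift by $\sigma\ge t^{1/p}$ makes $f_2\le0$.

**Step 3: The error bound for $\mathsf B$.** Suppose that $t\ge e$. Set $u=\Delta$ and raise $w$ to $h_B$. For small $\delta$, this gives
$$\operatorname{dist}(x,\mathcal Y)\le4t^{1/d}+5R\le(4+5Re^{-1/d})t^{1/d}.$$

Suppose now that $t<e$. If $p=1$, setting $u=\Delta$ and shifting by $2t$ gives a point of $\mathcal Y$.

If $p=2$, let $\rho=\sqrt{E_N(x)}\le\delta+\sqrt t$. The minimizer $x'$ in (5) satisfies $F_N(x')\le2\sqrt N\rho$ and $\|x-x'\|\le\sqrt2\rho$. Since $b^2\le2N$, the function $F_N$ is $3\sqrt N$-Lipschitz, and so $F_N(x)\le7\sqrt N\rho$. Any shift by at least $7\sqrt N\rho$ therefore makes $E_N$ vanish.

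The function $\sqrt{E_N}$ is convex, being a partial minimum of a jointly convex function. So a shift by $7\sqrt{Nt}$ makes $\sqrt{E_N}\le(\rho-\sqrt t)_+\le\delta$. Next set $u=\Delta$ and shift by a further $3\sqrt{Nt}\ge2bt$. This translation increases no $\ell_i$, so it does not increase $E_N$. The resulting point lies in $\mathcal Y$.

For both values of $p$, we conclude that
$$\operatorname{dist}(x,\mathcal Y)\le11(N^qt)^{1/p}=11R(t/e)^{1/p}\le11R(t/e)^{1/d}.$$
With (9), the two ranges of $t$ give the stated $G$.

**Step 4: The error bound for $\mathsf A$.** The inequality $\psi(u)\le t$ gives $u\le u^*+2\Delta(t/e)^{1/p}$. Together with Step 2, this yields
$$|u-u^*|\le t+2\Delta\min\{1,(t/e)^{1/p}\}.\tag{10}$$
Setting $u=u^*$ and raising $w$ to $h_A$, we obtain
$$\operatorname{dist}(x,\mathcal Y)\le(4+2\Delta e^{-1/d'})t^{1/d'}+C\delta.\tag{11}$$
To remove the last term, we show that
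$$\operatorname{dist}(x,\mathcal Y)\le Ct^{1/p}.\tag{12}$$

By (10), $|u-u^*|\le Ct^{1/p}$. If $p=1$, then at $(u^*,w)$ we have $\ell_{N+1}=0$ and $\ell_i\le Ct$. A shift by $Ct$ proves (12).

Let $p=2$. Since $0\le\psi'(u^*)=\delta\sqrt{2\kappa}\le1$ and $u\ge u^*-t$, convexity gives $\psi(u)\ge-t$. Let $x'=(u',w')$ attain $E_{N+1}(x)$, and put $\phi=F_{N+1}(x')_+$ and $\phi_0=\ell_{N+1}(x')_+$. Then $\phi^2\ge\phi_0^2+(\phi-\phi_0)^2$. As a function of $u'$, the expression $\phi_0^2/(4N)+\frac12(u-u')^2$ is $1$-strongly convex, with minimum $\psi(u)+\delta^2$ at $\pi(u)$. Therefore
$$2t\ge f_3(x)-\psi(u)\ge\frac{(\phi-\phi_0)^2}{4N}+\frac12\|x'-(\pi(u),w)\|^2.$$
Since $\pi$ is $1$-Lipschitz, it follows that $\ell_i\le(\ell_{N+1})_++C\sqrt t$ at $(\pi(u^*),w)$ for all $i$. After a shift by $C\sqrt t$, the equality condition of Step 1 holds at $u^*$, and $f_2\le0$. This proves (12).

Finally, since $d'>p$, for small $\delta$ we have
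$$C\min\{\delta,t^{1/p}\}\le C\delta^{1-p/d'}t^{1/d'}\le t^{1/d'}.$$
So (11) and (12) give $\operatorname{dist}(x,\mathcal Y)\le(5+2\Delta e^{-1/d'})t^{1/d'}$. By (9), this is the stated $G'$. □
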